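# A One-Square Proof of the Frequent Directions Bound for Approximate Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

FD-AMM, due to Ye, Luo and Zhang, approximates a product $\mathbf A^T\mathbf B$ in one pass using a sketch with $\ell$ rows. Their main theorem bounds its spectral error by $(\|\mathbf A\|_F^2+\|\mathbf B\|_F^2)/\ell$. We prove this theorem by exhibiting a linear functional whose value on each piece that the algorithm discards is a square. The proof needs no covariance error bound, submatrix inequality or triangle inequality. It also gives the optimal denominator $2\ell$.

## 1 Introduction

When the rows of two large matrices arrive in a stream, there may be too little memory to hold either the matrices or their product. Approximate matrix multiplication (AMM) estimates the product from a small sketch. Ye *et al.* (2016) gave a deterministic method, FD-AMM, which runs Frequent Directions (FD) [Liberty, 2013] on the two matrices placed side by side. Their main result, Theorem 3 of that paper, bounds its error in spectral norm.

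Two kinds of proof are known. The first follows the product through the stream. Ye *et al.* (2016) bound the error by the total shrinkage using three lemmas, and then bound the total shrinkage by a second summation. This is the pattern of the usual analysis of FD [Liberty, 2013; Ghashami *et al.*, 2016], which descends from the counting argument for frequent items [Misra and Gries, 1982].

The second kind reduces the problem to covariance sketching. The product error is a block of the covariance error of FD, so a bound on the latter applies to it [Mroueh *et al.*, 2017; Luo *et al.*, 2021]. Liberty (2022) proved the covariance bound in a few lines. His argument followed by the block reduction is the simplest complete proof we know of. The same reduction, applied to Theorem 3 of [Luo *et al.*, 2019], improves the constant by a factor of two.

In this paper we replace these norm estimates with the expansion of one square. Our starting point is Liberty's description of the error as a sum of discarded pieces. The inequality that the square certifies is a special case of classical bounds on off-diagonal blocks of Hermitian matrices; see [Li and Mathias, 1999]. Our contribution is the shorter derivation. We do not claim the bounds as new, since they follow from [Luo *et al.*, 2019].

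Section 2 fixes notation, Section 3 states the algorithm and its guarantee, and Section 4 compares the proofs. The complete proof is in the appendix and relies on none of the cited results.

## 2 Notation and Preliminaries

All matrices are real. We write $[\mathbf A\ \mathbf B]$ for horizontal concatenation, $[\mathbf x;\mathbf y]$ for vertical concatenation, and $\mathbf g_i$ for the $i$-th row of $\mathbf G$. The Frobenius and spectral norms are given by

$$\|\mathbf M\|_F^2=\operatorname{tr}(\mathbf M^T\mathbf M),\qquad \|\mathbf M\|_2=\max_{\|\mathbf x_1\|=\|\mathbf x_2\|=1}\mathbf x_1^T\mathbf M\mathbf x_2 .$$

For $\mathbf H\in\mathbb R^{\ell\times m}$ with $\ell\le m$, $\operatorname{svd}(\mathbf H)$ returns a factorization $\mathbf H=\mathbf Z\mathbf S\mathbf Y^T$. Here $\mathbf S=\operatorname{diag}(s_1,\dots,s_\ell)$ with $s_1\ge\dots\ge s_\ell\ge0$, and $\mathbf Z^T\mathbf Z=\mathbf Y^T\mathbf Y=\mathbf I_\ell$. If $\ell>m$, we pad $\mathbf S$ and $\mathbf Y$ with zeros, so that $s_\ell=0$. Thus, whenever $s_\ell>0$, the matrix $\mathbf Y\mathbf Y^T$ is an orthogonal projection with trace $\ell$.

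## 3 Methodology

We recall the two algorithms analyzed in [Ye *et al.*, 2016]. Each round of FD writes a new row into the last row of the sketch. It then lowers all squared singular values by the smallest one, which makes the last row zero again.

**Algorithm 1** Frequent Directions (FD)

> **Input:** $\ell\ge1$, $\mathbf G\in\mathbb R^{n\times m}$
> $\mathbf H\leftarrow\mathbf 0_{\ell\times m}$
> **for** $i=1,\dots,n$ **do**
> $\quad$ set the last row of $\mathbf H$ to $\mathbf g_i$
> $\quad[\mathbf Z,\mathbf S,\mathbf Y_i]\leftarrow\operatorname{svd}(\mathbf H)$, and $\delta_i\leftarrow s_\ell^2$
> $\quad\mathbf H\leftarrow\sqrt{\mathbf S^2-\delta_i\mathbf I_\ell}\;\mathbf Y_i^T$
> **return** $\mathbf H$

### 3.1 FD-AMM

**Algorithm 2** FD-AMM

> **Input:** $\ell\ge1$, $\mathbf A\in\mathbb R^{n\times m_1}$, $\mathbf B\in\mathbb R^{n\times m_2}$
> $\mathbf G\leftarrow[\mathbf A\ \mathbf B]$, with $m=m_1+m_2$ columns
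> $\mathbf H\leftarrow\mathrm{FD}(\ell,\mathbf G)$
> split $\mathbf H=[\mathbf C\ \mathbf D]$ after column $m_1$
> **return** $\mathbf X=\mathbf C^T\mathbf D$

The following is Theorem 3 of [Ye *et al.*, 2016], strengthened by having $2\ell$ in place of $\ell$. The appendix gives its proof.

**Theorem 1.** *For all $\mathbf A$, $\mathbf B$ and $\ell$, the output of Algorithm 2 satisfies*

$$\|\mathbf A^T\mathbf B-\mathbf X\|_2\le\frac{\|\mathbf A\|_F^2+\|\mathbf B\|_F^2}{2\ell}.$$

The constant is optimal for every $\ell$. For $\mathbf A=\mathbf B=\mathbf I_\ell$ the right side equals $1$. The last row of $\mathbf H$ is zero, so $\mathbf X$ is singular and $\|\mathbf I_\ell-\mathbf X\|_2\ge1$.

### 3.2 Nearly Low-Rank Inputs

The proof in [Liberty, 2022] also gives a bound that ignores the largest singular values of the input. Our argument retains this refinement, as shown at the end of the appendix.

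**Proposition 2.** *Let $0\le k<\min\{\ell,m\}$, and let $\mathbf G_k$ be a best approximation of $\mathbf G=[\mathbf A\ \mathbf B]$ of rank at most $k$. Then*

$$\|\mathbf A^T\mathbf B-\mathbf X\|_2\le\frac{\|\mathbf G-\mathbf G_k\|_F^2}{2(\ell-k)}.$$

## 4 Comparison

We compare the proofs with all their prerequisites included. Write $\mathbf P_i=\mathbf Y_i\mathbf Y_i^T$.

**The original proof.** Ye *et al.* (2016) use a cited submatrix inequality, a one-round estimate on the two blocks of $\mathbf Y_i$, and separate summations for the product and the Frobenius norms. Their Lemma 8 also asserts that $\mathbf x_1^T(\mathbf A^T\mathbf B-\mathbf X)\mathbf x_2\ge0$ for all unit vectors. Changing the sign of $\mathbf x_1$ shows that this fails unless the error is zero. Their theorem is unaffected, because the upper bound in that lemma suffices.

**The covariance proof.** Specializing [Liberty, 2022] to Algorithm 1 and $k=0$, and adding the block reduction, gives

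$$\|\mathbf A^T\mathbf B-\mathbf X\|_2\le\|\mathbf G^T\mathbf G-\mathbf H^T\mathbf H\|_2\le\sum_i\|\delta_i\mathbf P_i\|_2=\frac1\ell\sum_i\operatorname{tr}(\delta_i\mathbf P_i)\le\frac{\|\mathbf G\|_F^2}{\ell}.$$

Besides the decomposition (1) below, this uses three facts about the spectral norm: monotonicity under taking submatrices, the triangle inequality, and the evaluation of each $\|\delta_i\mathbf P_i\|_2$ from its eigenvalues. Reaching $2\ell$ takes a further step, such as shifting the covariance error by $\frac12\sum_i\delta_i\mathbf I_m$ as in [Luo *et al.*, 2019].

**The present proof.** We keep the decomposition (1). The single identity (2) replaces all three facts and the shift, and the only spectral norm that appears is the one in the statement. The covariance proof is already short, so the saving in length is modest. The gain is that the intermediate theorem and its chain of estimates disappear, while the conclusion becomes sharp.

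## 5 Conclusions

The guarantee for FD-AMM follows from one linear functional that shrinking cannot increase, because each decrease is a square. This yields the optimal constant directly, and a small change of the functional yields the bound for nearly low-rank inputs.

## Appendix: Proof of Theorem 1

*Proof.* Round $i$ overwrites a zero row, which adds $\mathbf g_i^T\mathbf g_i$ to $\mathbf H^T\mathbf H$. It then replaces $\mathbf H^T\mathbf H=\mathbf Y_i\mathbf S^2\mathbf Y_i^T$ by $\mathbf Y_i(\mathbf S^2-\delta_i\mathbf I_\ell)\mathbf Y_i^T$. So the final sketch satisfies

$$\mathbf G^T\mathbf G=\mathbf H^T\mathbf H+\sum_{i:\,\delta_i>0}\delta_i\mathbf P_i,\tag{1}$$

where each $\mathbf P_i=\mathbf Y_i\mathbf Y_i^T$ is an orthogonal projection with trace $\ell$.

Given unit vectors $\mathbf x_1\in\mathbb R^{m_1}$ and $\mathbf x_2\in\mathbb R^{m_2}$, put $\mathbf u=[\mathbf x_1;\mathbf 0]$ and $\mathbf v=[\mathbf 0;\mathbf x_2]$, and define the linear functional

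$$\varphi(\mathbf M)=\operatorname{tr}\mathbf M-2\ell\,\mathbf u^T\mathbf M\mathbf v .$$

Since $\|\mathbf u+\mathbf v\|^2=2$ and $\|\mathbf P_i\mathbf v\|^2=\mathbf v^T\mathbf P_i\mathbf v$, expanding the square shows that

$$\varphi(\mathbf P_i)=\ell\,(1-2\mathbf u^T\mathbf P_i\mathbf v)=\frac\ell2\,\|\mathbf u+\mathbf v-2\mathbf P_i\mathbf v\|^2\ge0.\tag{2}$$

Hence (1) gives $\varphi(\mathbf G^T\mathbf G-\mathbf H^T\mathbf H)\ge0$, that is,

$$2\ell\,\mathbf x_1^T(\mathbf A^T\mathbf B-\mathbf X)\mathbf x_2\le\|\mathbf A\|_F^2+\|\mathbf B\|_F^2-\|\mathbf H\|_F^2 .$$

Drop the last term and maximize over $\mathbf x_1$ and $\mathbf x_2$. □

*Proof of Proposition 2.* Let $\mathbf w_1,\dots,\mathbf w_k$ be the top $k$ right singular vectors of $\mathbf G$, and put $\mathbf Q=\mathbf I_m-\sum_j\mathbf w_j\mathbf w_j^T$. With $\mathbf u$ and $\mathbf v$ as above, define

$$\varphi_k(\mathbf M)=\operatorname{tr}(\mathbf Q\mathbf M)-2(\ell-k)\,\mathbf u^T\mathbf M\mathbf v.$$

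Each projection in (1) has $\operatorname{tr}(\mathbf Q\mathbf P_i)=\ell-\sum_j\|\mathbf P_i\mathbf w_j\|^2\ge\ell-k$. By (2), it follows that $\varphi_k(\mathbf P_i)\ge(\ell-k)(1-2\mathbf u^T\mathbf P_i\mathbf v)\ge0$. Applying $\varphi_k$ to (1) gives

$$2(\ell-k)\,\mathbf x_1^T(\mathbf A^T\mathbf B-\mathbf X)\mathbf x_2\le\|\mathbf G\mathbf Q\|_F^2-\|\mathbf H\mathbf Q\|_F^2\le\|\mathbf G-\mathbf G_k\|_F^2 .$$

Maximizing over $\mathbf x_1$ and $\mathbf x_2$ finishes the proof. □

## References

[Ghashami *et al.*, 2016] Mina Ghashami, Edo Liberty, Jeff M. Phillips, and David P. Woodruff. Frequent directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*, 45(5), 2016. arXiv:1501.01711.

[Li and Mathias, 1999] Chi-Kwong Li and Roy Mathias. Inequalities on the singular values of an off-diagonal block of a Hermitian matrix. *Journal of Inequalities and Applications*, 3(2):137–142, 1999.

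[Liberty, 2013] Edo Liberty. Simple and deterministic matrix sketching. In *Proceedings of KDD*, pages 581–588, 2013.

[Liberty, 2022] Edo Liberty. Even simpler deterministic matrix sketching. arXiv:2202.01780, 2022.

[Luo *et al.*, 2019] Luo Luo, Cheng Chen, Zhihua Zhang, Wu-Jun Li, and Tong Zhang. Robust frequent directions with application in online learning. *Journal of Machine Learning Research*, 20, 2019. arXiv:1705.05067.

[Luo *et al.*, 2021] Luo Luo, Cheng Chen, Guangzeng Xie, and Haishan Ye. Revisiting co-occurring directions: Sharper analysis and efficient algorithm for sparse matrices. In *Proceedings of AAAI*, 2021. arXiv:2009.02553.

[Misra and Gries, 1982] Jayadev Misra and David Gries. Finding repeated elements. *Science of Computer Programming*, 2(2):143–152, 1982.

[Mroueh *et al.*, 2017] Youssef Mroueh, Etienne Marcheret, and Vaibhava Goel. Co-occurring directions sketching for approximate matrix multiply. In *Proceedings of AISTATS*, 2017. arXiv:1610.07686.

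[Ye *et al.*, 2016] Qiaomin Ye, Luo Luo, and Zhihua Zhang. Frequent direction algorithms for approximate matrix multiplication with applications in CCA. In *Proceedings of IJCAI*, 2016.
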